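# A Short Proof of the Niethammer–Varga Convergence Theorem for $k$-Step Iterative Methods

Claude

*Autonomous unpublished manuscript*

**Summary.** Niethammer and Varga described the spectra of those matrices $T$ for which an Euler method, or the associated $k$-step iteration, solves a nonsingular system $x=Tx+c$ at a prescribed rate. We derive their theorem from one application of Cramer's rule to formal power series. For $k$-step methods in which $T$ has a nonzero coefficient, the proof covers arbitrary starting vectors, and the only convergent series it starts from is the geometric series. For general Euler methods, it also uses Taylor's theorem for scalar functions. The converse and sharpness assertions for the Euler transform are proved for nonzero eigenvalues, and examples show that they can fail at the eigenvalue zero.

*Subject Classifications:* AMS(MOS): 65F10, 40G05.

**Contents**

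1. Introduction
2. Background Material on Euler Methods
3. A Division Lemma
4. Convergence of $k$-Step Methods
5. Convergence and Computation of the Euler Transform
6. Optimal Methods
7. Examples

## §1. Introduction

Suppose that a splitting has brought a nonsingular linear system into the form

$$x=Tx+c,\qquad T\in\mathbb C^{n\times n},\quad 1\notin\sigma(T), \tag{1.1}$$

where $\sigma(T)$ is the spectrum of $T$. From starting vectors $y_0,\dots,y_{k-1}$, a stationary $k$-step method computes

$$y_m=\mu_0(Ty_{m-1}+c)+\mu_1y_{m-1}+\dots+\mu_ky_{m-k}\qquad(m\ge k), \tag{1.2}$$

with complex parameters satisfying $\mu_0\ne0$ and $\mu_0+\dots+\mu_k=1$. The paper [8] of Niethammer and Varga is built around the following

**Question.** Where must $\sigma(T)$ lie if $y_m$ is to approach $x$ at a given geometric rate?

Their answer is that $\sigma(T)$ must avoid the image of a disk under the map

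$$\phi\mapsto\frac{1-\mu_1\phi-\dots-\mu_k\phi^k}{\mu_0\phi},$$

the radius of the disk being the reciprocal of the rate. They obtain this from a result on general Euler methods, which correspond to $k=\infty$. This answer is the main theorem that we reprove. It comprises Theorem 1, Corollary 2 and Theorem 5 of [8], together with the extension to arbitrary starting vectors in [8, §9].

The argument in [8] has four stages. A matrix resolvent is expanded, and the Jordan form is invoked to measure the decay of the terms. Then (1.2) is extracted from a recursion for the entries of an infinite summability matrix. Finally, general starting vectors are admitted by induction and superposition.

The shortest alternative known to us rewrites (1.2) as a one-step method with a block companion matrix $C$ of order $nk$; see Golub and Varga [4] for $k=2$, and cf. [1, Theorem 4] and [6] for general $k$. One finds the eigenvalues of $C$ and then quotes the formula $\limsup\|C^m\|^{1/m}=\rho(C)$. Up to scaling, however, that formula is itself the case $k=1$, $\mu_0=1$ of the theorem, so the convergence proof is left to a normal form or a resolvent expansion. Moreover, a general Euler method has no finite companion matrix.

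Our proof for (1.2) is about as long as the companion reduction alone, and it leaves no such formula to be supplied. It rests on a short lemma (§3), which is applied once to the errors of (1.2) (§4) and once to the Euler transform (§5). No normal form, spectral radius formula, companion matrix, recursion for a summability matrix, or superposition argument occurs. In §6 we add the optimality result of [8] for completeness. That section uses the same tools as [8], and we claim no essential simplification there. The examples of §7 show which restrictions and tools are unavoidable.

The ingredients are classical. Generating functions are the standard device for linear recurrences, and inversion through the adjugate is familiar from vector autoregressions (cf. Brockwell and Davis [2, §11.3]). The closest work in the present setting is that of Eiermann, Niethammer and Varga [3], who relate Euler methods to generalized Faber polynomials, and of Gutknecht [5], who treats the larger class of $(k,l)$-step methods. A scalar error generating function for a special $k$-step method also appears in Lerman and Zhang [7]. Our contribution is the reduction of the whole theorem, for finite and infinite $k$, to one division of power series.

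## §2. Background Material on Euler Methods

Write $D_\eta:=\{\phi\in\mathbb C:|\phi|<\eta\}$. We allow $\eta=\infty$, with $1/\infty:=0$. Throughout, we assume that

$$q(\phi)=1-\sum_{j\ge1}\mu_j\phi^j\ \text{ converges in } D_R,\quad 1<R\le\infty,\qquad \mu_0:=q(1)\neq0, \tag{2.1}$$

and we put

$$p(\phi):=\frac{\mu_0\phi}{q(\phi)},\qquad \tilde p(\phi):=\frac{q(\phi)}{\mu_0\phi},\qquad \tilde p(0):=\infty .$$

This covers two cases.

(i) Each method (1.2) gives a polynomial $q$ of degree at most $k$, with $R=\infty$.

(ii) An *Euler function* in the sense of [8] is a function $p$, meromorphic and univalent near $\bar D_1$, with $p(0)=0$ and $p(1)=1$. Let $D_R$ be the largest disk to which it extends with these properties; this $R$ is called $\hat\eta(p)$ in [8]. The only zero of $p$ in $D_R$ is a simple one at the origin. Hence $q(\phi):=p'(0)\phi/p(\phi)$ is holomorphic in $D_R$ and satisfies (2.1) with $\mu_0=p'(0)$.

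The convergence proofs make no further use of univalence. The regions of [8] are

$$S(p):=\mathbb C\setminus\tilde p(\bar D_1),\qquad S_\eta(p):=\mathbb C\setminus\tilde p(D_\eta)\quad(1<\eta\le R).$$

The *Euler transform* of the Neumann series of $T$ is $\sum_j v_j(T)$, where the polynomials $v_j$ are defined by collecting powers of $\phi$ in the formal identity

$$V(\phi):=\sum_{j\ge0}v_j(T)\phi^j=\sum_{i\ge0}p(\phi)^iT^i. \tag{2.2}$$

Its convergence factor is defined in [8] as

$$\kappa(T,p):=\max_{\tau\in\sigma(T)}\ \limsup_{j\to\infty}|v_j(\tau)|^{1/j}.$$

We fix a vector norm and the induced matrix norm. By the root test, a series $\sum f_m\phi^m$ converges in $D_\eta$ iff $\limsup\|f_m\|^{1/m}\le1/\eta$.

## §3. A Division Lemma

Set

$$L(\phi):=q(\phi)I-\mu_0\phi T,\qquad d(\phi):=\det L(\phi).$$

Then $d(0)=1$, and $L(\phi)=\mu_0\phi\,(\tilde p(\phi)I-T)$ for $\phi\neq0$. Thus, in $D_R$,

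$$d(\phi)=0\quad\text{iff}\quad\tilde p(\phi)\in\sigma(T). \tag{3.1}$$

If the continuous function $d$ has no zero in $\bar D_1$, it has none in a slightly larger disk. Therefore

$$\sigma(T)\subset S(p)\quad\text{implies}\quad\sigma(T)\subset S_\eta(p)\ \text{ for some }\eta>1. \tag{3.2}$$

**Lemma 1.** *Let $\sigma(T)\subset S_\eta(p)$, and let $F$ be a formal power series with vector or matrix coefficients. If $LF$ converges in $D_\eta$, then so does $F$.*

*Proof.* Since $d(0)=1$, the series $d$ has a formal reciprocal, and Cramer's rule gives

$$F=d^{-1}\cdot\operatorname{adj}L\cdot(LF).$$

Sums and products of power series convergent in $D_\eta$ converge there, so only $d^{-1}$ needs attention. By (3.1), $d$ has no zero in $D_\eta$. If $q$ is a polynomial, then $d(\phi)=\prod_i(1-\phi/\phi_i)$ with all $|\phi_i|\ge\eta$, and $d^{-1}$ is a finite product of geometric series convergent in $D_\eta$. In general, $d^{-1}$ is the Taylor series of the scalar function $1/d$, which is holomorphic in $D_\eta$, and so it converges there. $\square$

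## §4. Convergence of $k$-Step Methods

Let $q(\phi)=1-\mu_1\phi-\dots-\mu_k\phi^k$. We measure the speed of (1.2) by

$$K:=\sup_{y_0,\dots,y_{k-1}}\ \limsup_{m\to\infty}\|y_m-x\|^{1/m}.$$

The Question of §1 is answered by

**Theorem 2.** *Consider (1.2) for the system (1.1), with $\mu_0\ne0$ and $\mu_0+\dots+\mu_k=1$, and let $1<\eta\le\infty$.*

(a) *The iterates converge to $x$ for all starting vectors iff $\sigma(T)\subset S(p)$.*

(b) *$K\le1/\eta$ iff $\sigma(T)\subset S_\eta(p)$. In that case, $K=1/\eta$ if some eigenvalue lies on the boundary of $S_\eta(p)$.*

*Proof.* Put $e_m:=y_m-x$ and $E:=\sum e_m\phi^m$. Then (1.2) is equivalent to

$$e_m-\mu_0Te_{m-1}-\mu_1e_{m-1}-\dots-\mu_ke_{m-k}=0\qquad(m\ge k). \tag{4.1}$$

The left side is the coefficient of $\phi^m$ in $LE$. So $LE$ is a polynomial, whatever the starting vectors are. By Lemma 1, $\sigma(T)\subset S_\eta(p)$ implies $K\le1/\eta$. With (3.2), this proves sufficiency in both parts.

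Next, suppose that an eigenvalue $\tau$, with eigenvector $u$, equals $\tilde p(\phi_0)$. Then $\phi_0\neq0$ and $L(\phi_0)u=0$, so $e_m=\phi_0^{-m}u$ solves (4.1). If $\tau\notin S(p)$, we can take $|\phi_0|\le1$, and $e_m\not\to0$. If $\tau\notin S_\eta(p)$, we can take $|\phi_0|<\eta$, and $K>1/\eta$. If $\tau\in\partial S_\eta(p)$ and $\eta<\infty$, then $\tau\in\tilde p(\bar D_\eta)$ by compactness, so $K\ge1/\eta$. For $\eta=\infty$, this last inequality is trivial. $\square$

## §5. Convergence and Computation of the Euler Transform

We return to a general $q$. By (2.2), $(I-pT)V=I$ as formal series, and multiplication by $q$ gives

$$LV=qI. \tag{5.1}$$

**Theorem 3.** *Assume (2.1), as holds for every Euler function, and let $1<\eta\le R$.*

(a) *If $\sigma(T)\subset S(p)$, then $\sum v_j(T)\phi^j$ converges absolutely on $\bar D_1$. Its sum is $(I-p(\phi)T)^{-1}$ wherever $p(\phi)$ is finite; in particular, $\sum v_j(T)=(I-T)^{-1}$. Conversely, if $\sum\|v_j(T)\|<\infty$, then every nonzero eigenvalue of $T$ lies in $S(p)$.*

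(b) *If $\sigma(T)\subset S_\eta(p)$, then*

$$\kappa(T,p)\le\limsup_{j\to\infty}\|v_j(T)\|^{1/j}\le1/\eta, \tag{5.2}$$

*with equality throughout if a nonzero eigenvalue lies on the boundary of $S_\eta(p)$.*

*Proof.* The first inequality in (5.2) holds because $v_j(\tau)$ is an eigenvalue of $v_j(T)$ for $\tau\in\sigma(T)$. The second is Lemma 1 applied to (5.1). By (3.2), the absolute convergence in (a) follows. Evaluating (5.1) at $\phi$ and dividing by $q(\phi)$ identifies the sum, and $p(1)=1$.

Now let $\tau$ be a nonzero eigenvalue, and suppose that $M:=\sum_{j\ge0}|v_j(\tau)|r^j$ is finite for some finite $r\le R$. The scalar case of (5.1) can be written as

$$(\tilde p(\phi)-\tau)\sum_{j\ge1}v_j(\tau)\phi^j=\tau\qquad(0<|\phi|<r).$$

Hence $\tau$ has distance at least $|\tau|/M>0$ from $\tilde p(D_r)$. If $\sum\|v_j(T)\|<\infty$, we may take $r=1$, and obtain $\tau\in S(p)$. If $\kappa(T,p)<1/\eta$, we may take $r=\eta$, and obtain $\tau\notin\partial S_\eta(p)$. $\square$

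**Remark.** The word "nonzero" does not appear in Theorem 1 or Corollary 2 of [8]. It can be dropped from (a) when $0\in S(p)$, and from (b) when $0\notin\partial S_\eta(p)$ or $\eta=\infty$. In all other cases, the unrestricted assertion fails for $T=0$, because $v_j(0)=0$ for $j\ge1$. Thus Theorem 3 gives the assertions of [8] for every $p$ and $\eta$ for which they are true. Theorem 2 has no such exception.

The recurrence for the partial sums (cf. [8, Theorem 5]) is also contained in (5.1).

**Corollary 4.** *Under (2.1), the vectors $x_m:=\sum_{j=0}^m v_j(T)c$ satisfy $x_0=c$ and*

$$x_m=\mu_0Tx_{m-1}+\sum_{j=1}^{m-1}\mu_jx_{m-j}+\Bigl(1-\sum_{j=1}^{m-1}\mu_j\Bigr)c\qquad(m\ge1).$$

*If $q$ is a polynomial of degree at most $k$, this is (1.2) for $m>k$.*

*Proof.* We have $\sum x_m\phi^m=Vc/(1-\phi)$, so (5.1) gives $L\sum x_m\phi^m=qc/(1-\phi)$. Compare the coefficients of $\phi^m$. The two terms containing $\mu_m$ cancel, since $x_0=c$. The last assertion follows from $q(1)=\mu_0$. $\square$

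In the same way, comparing coefficients in $LVc=qc$ gives the recurrence [8, (5.8)] for the increments $v_m(T)c$. This completes the proof of the main theorem.

## §6. Optimal Methods

Let $U\subset\mathbb C\setminus\{1\}$ be a compact set with more than one point, whose complement $\Omega$ in the Riemann sphere is a simply connected domain. The Riemann Mapping Theorem provides a conformal bijection $\Phi:\Omega\to D_1$ with $\Phi(\infty)=0$. Put $s:=\Phi(1)$, so that $0<|s|<1$. Then

$$p_0(\phi):=1/\Phi^{-1}(s\phi)$$

is an Euler function, univalent in $D_{1/|s|}$, and $S_{1/|s|}(p_0)=U$. The argument of [8, Theorems 3 and 8] shows that $p_0$ is optimal, even among competitors that are not univalent.

**Theorem 5.** *Let $U$ be as above. If (2.1) holds and $U\subset S_\eta(p)$, where $1<\eta\le R$, then $1/\eta\ge|s|$. Equality forces $p=p_0$ and $S_\eta(p)=U$.*

*Proof.* For finite $\eta$, the function $h(z):=\Phi(\tilde p(\eta z))$ maps $D_1$ holomorphically into itself, with $h(0)=0$ and $h(1/\eta)=s$. Schwarz's Lemma gives $|s|\le1/\eta$. Equality forces $h(z)=s\eta z$, that is, $p=p_0$. The case $\eta=\infty$ cannot occur, since the inequality would then hold for every finite $\eta>1$. $\square$

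Thus the best factor for $U$ is $\kappa(U)=|s|$. If $U\subsetneq U'$ are two such sets, Theorem 5 applied to the optimal function of $U'$ gives $\kappa(U)<\kappa(U')$. For an Euler function $p$ and finite $\eta$ with $1<\eta\le\hat\eta(p)$, the set $S_\eta(p)$ has the mapping function $\Phi=\tilde p^{-1}/\eta$, so $\kappa(S_\eta(p))=1/\eta$. These two facts yield the upper and lower bounds of [8, Corollary 11].

## §7. Examples

**Example 1.** For the Euler function $p(\phi)=3\phi/(1+2\phi)$, the region $S(p)$ is the disk $|z-\frac23|<\frac13$. Take $T=0$. The Euler transform $I+0+0+\cdots$ converges absolutely, although $0\notin S(p)$. The iteration is $y_m=3c-2y_{m-1}$, and it diverges unless $y_0=c$, in agreement with Theorem 2. The Euler transform happens to select the one good starting vector.

**Example 2.** For $p(\phi)=\phi/(2-\phi)$, the region $S_2(p)$ is the disk $|z+1|\le1$, which has $0$ on its boundary. For $T=0$ we have $\kappa(T,p)=0$, so equality fails in (5.2). The iteration $y_m=\frac12(c+y_{m-1})$ has $K=\frac12$, as Theorem 2 requires.

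**Example 3.** The use of Taylor's theorem for general Euler functions, which our proof shares with [8], is inherent in the statement. Let $g$ be holomorphic near $\bar D_1$, with $g(0)=0$. For large $N$, the function $f(\phi):=1+N\phi+g(\phi)$ is univalent near $\bar D_1$, and $f(1)\ne0,1$. Put

$$\tau:=1-1/f(1),\qquad p:=(1-1/f)/\tau .$$

Then $p$ is an Euler function, and $\tilde p=\tau f/(f-1)$ omits $\tau$, so $\tau\in S(p)$. Since $(1-\tau p)^{-1}=f$, the numbers $v_j(\tau)$ are the Taylor coefficients of $f$. Hence the case $n=1$ of [8, Theorem 1] already implies that the Taylor series of every such $g$ converges absolutely on $\bar D_1$.
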